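\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\roundUP}{\mathsf{roundUP}}
\newcommand{\roundDOWN}{\mathsf{roundDOWN}}

\begin{document}
\title{A Pigeonhole Proof of Fairness for Redistricting with Threshold Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short counting proof of Tucker-Foltz's fairness theorem for his two-party, geometry-free redistricting mechanism: in every subgame-perfect equilibrium, expected seats are proportional to votes, rounded to a half seat in favor of the party that chooses the threshold. Choosing a threshold turns out to be the same as choosing a panel of two voters per district, each of whom awards half a seat. The theorem then follows from the pigeonhole principle and a single stacked map. The companion claim, that some equilibrium uses simple majority rule whenever there are at least two districts, has exceptions, and these are determined exactly.
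\end{abstract}

\section{Introduction}\label{SectionIntroduction}

A party that draws a state's electoral districts can often win far more seats than its support warrants. Tucker-Foltz \cite{TF} proposed to counter such \emph{gerrymandering} by letting the opposing party look at the map and then decide how large a majority it takes to win a district. A coin is flipped wherever both parties fall short. He showed that, when preferences are known and any division into equal districts is allowed, optimal play gives each party its proportional number of seats in expectation, with an error of less than half a seat.

This paper explains that theorem by showing that the mechanism is ordinary cut-and-choose in disguise. Every map cuts the electorate into \emph{panels} of equal size that run across the districts. Every threshold selects one panel, and each party's expected share of the seats equals its share of that panel. The chooser takes the best panel, which is at least as good as the average one, and the rounding appears because a panel contains a whole number of supporters.

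\subsection{Related literature}\label{SectionLiterature}

Several redistricting protocols rely on competition between two parties, including those of Landau, Reid, and Yershov \cite{LRY}, Pegden, Procaccia, and Yu \cite{PPY}, and Mixon and Villar \cite{MV}. The threshold mechanism differs from these in that one party controls the election rule.

The only earlier proof of its fairness that I know of is the original one \cite[Section 3.1]{TF}. That proof encodes a map as a step function and enlarges the game to allow arbitrary decreasing functions. It integrates the chooser's payoff over all thresholds, and deduces that the cutter should make this payoff constant. It then returns to finitely many districts by having the cutter treat some of its own voters as the opponent's. The proof below stays in the finite game and needs no districting function, relaxation, integral, or fictitious voters.

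Two ideas are retained from \cite{TF}. One is to compare the best threshold with the average one: the panel count is a finite counterpart of the integral there. The other is to stack the chooser's supporters together, and Liang and Amenta \cite{LA} also mention the fully stacked map as an equilibrium of this game. Reading a quota off one voter in a sorted line is a standard device, familiar from Black's median voter \cite{Black}. A uniformly random panel gives each district the same odds as Amar's lottery voting \cite{Amar}, in which one random ballot decides the seat. What is added here is the description of the game by panels, the resulting proof, and the exact condition for a majority-rule equilibrium. No result from these works is used in the proofs.

\subsection{Outline of paper}\label{SectionOutline}

Section \ref{SectionSetup} gives the model, the theorems, and a small example. Section \ref{SectionResults} proves the theorems and identifies the equilibrium maps. Section \ref{SectionExtensions}, which is not needed for the main results, treats two variants of the model.

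\section{The Threshold Mechanism}\label{SectionSetup}

\subsection{Setting}\label{SectionSetting}

The model is that of \cite{TF}. There are $Dn$ voters, where $D$ and $n$ are positive integers. Each is known to support either party $A$ or party $B$, and the two parties have shares $v_A$ and $v_B = 1 - v_A$ of the electorate. A \emph{map} is any partition of the voters into $D$ districts of size $n$. Each party maximizes the expected number of districts, or \emph{seats}, that it wins.

Write $b = Dnv_B$ for the number of $B$'s supporters, and let
\[
t := \left\lceil \frac{2b}{n} \right\rceil = \lceil 2Dv_B \rceil \le 2D
\]
be $B$'s proportional entitlement, counted in half seats and rounded up.

\subsection{Statement of main results}\label{SectionStatement}

The game is played as follows.
\begin{enumerate}
\item Party $A$ draws a map.
\item Having seen the map, party $B$ names a threshold $m \in [\frac12, 1)$.
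\item In each district, a party with more than $mn$ votes wins outright. If there is no such party, a fair coin decides the seat.
\end{enumerate}
Throughout, \emph{equilibrium} means subgame-perfect Nash equilibrium, with mixed strategies allowed. The expected payoffs from a map and a threshold take only finitely many values, so equilibria exist by backward induction. The theorems are numbered as in \cite{TF}.

\begin{theorem}\label{ThmMajority}
There is an equilibrium in which $B$ sets $m = \frac12$ on the equilibrium path if and only if either (i) $t$ is even, or (ii) $n$ is even and $v_B \ge \frac{1}{2D}$.
\end{theorem}

\begin{theorem}[Tucker-Foltz]\label{ThmFair}
In every equilibrium, $B$ wins $t/2$ seats in expectation. Equivalently, the expected fractions of seats won by $A$ and $B$ are
\[
\roundDOWN\left(v_A, \tfrac{1}{2D}\right) := \frac{\lfloor 2Dv_A \rfloor}{2D}
\qquad\text{and}\qquad
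\roundUP\left(v_B, \tfrac{1}{2D}\right) := \frac{\lceil 2Dv_B \rceil}{2D}.
\]
\end{theorem}

Theorem \ref{ThmFair} is the fairness theorem of \cite{TF} at full strength, for all $D$, $n$, and $b$. Theorem \ref{ThmMajority} differs from its counterpart there, which asserts that such an equilibrium exists whenever $D > 1$. That assertion is false as stated. Take $D = 2$, $n = 4$, and $b = 1$. On any map, $B$ wins nothing with $m = \frac12$ but obtains one coin flip with $m = \frac34$, so $B$ never chooses $m = \frac12$. Theorem \ref{ThmMajority} establishes the assertion in every case in which it is true.

\subsection{An example of how panels work}\label{SectionExample}

Let $D = 3$, $n = 6$, and $b = 9$, so that $t = 3$. Suppose $A$ draws the following map, where each row is a district and $B$'s supporters are listed first.
\[
\begin{array}{c|cccccc}
\text{Voter} & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
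\text{District 1} & \mathbf{B} & \mathbf{B} & \mathbf{B} & \mathbf{B} & \mathbf{B} & A\\
\text{District 2} & \mathbf{B} & \mathbf{B} & A & A & A & A\\
\text{District 3} & \mathbf{B} & \mathbf{B} & A & A & A & A
\end{array}
\]
If four votes are needed to win, a party takes a row outright exactly when it holds both columns 3 and 4. If five are needed, columns 2 and 5 decide, and if six are needed, columns 1 and 6 decide. These three pairs of columns are the panels. They contain $2$, $4$, and $3$ supporters of $B$, and the corresponding elections give $B$ an expected $\frac22$, $\frac42$, and $\frac32$ seats.

However the map is drawn, nine supporters are divided among three panels, so some panel has at least three. By putting $6$, $3$, and $0$ of them in the three districts, $A$ ensures that no panel has more.

\section{Solving the Game by Counting}\label{SectionResults}

\subsection{Proof of main results}\label{SectionProof}

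\begin{proof}[Proof of Theorem \ref{ThmFair}]
\emph{On any map, $B$ can get $t/2$ seats.} Number the voters of each district from $1$ to $n$, with $B$'s supporters first. For $1 \le k \le n$, \emph{panel $k$} has two places for each district, filled by its voters $k$ and $n+1-k$. (If these are the same voter, that voter fills both places.)

A threshold $m$ sets a quota of $k = \lfloor mn \rfloor + 1$ votes, which can be any integer with $n/2 < k \le n$. Party $B$ meets the quota when the first $k$ voters are all its own, and $A$ meets it when the last $k$ are. Since $n+1-k \le k$, a party therefore wins a district outright exactly when it holds both of the district's places on panel $k$. Otherwise each party holds one place, and the coin is flipped. Thus
\begin{equation}\tag{$*$}
\text{each place on panel $k$ is worth half a seat to the party holding it.}
\end{equation}
Panels $k$ and $n+1-k$ are the same, so $B$ can select any of the panels $1, \dots, n$. Every voter fills exactly two places on these $n$ panels, so $B$ holds $2b$ places in all. By the pigeonhole principle, it holds at least $\lceil 2b/n \rceil = t$ places on one of them.

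\emph{On some map, $B$ can get no more.} Since $b \le tn/2$, party $A$ can fit all of $B$'s supporters into $\lfloor t/2 \rfloor$ \emph{stacked} districts together with, if $t$ is odd, at most half of one \emph{spare} district. Whatever the threshold, $B$ expects at most one seat from each stacked district, at most half a seat from the spare one, and nothing from the others, which are unanimous for $A$. The total is at most $t/2$.

In equilibrium, $B$ best responds to every map and so gets at least $t/2$. If it got more, $A$ would gain by switching to the map just described.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMajority}]
Assume (i) or (ii), and take the map above. If $t$ is odd, then $n$ is even and $b \ge n/2$, so $A$ can put exactly $n/2$ of $B$'s supporters in the spare district. For either parity of $t$, the stacked districts then contain a total of $tn/2 - b < n/2$ supporters of $A$, so $B$ has a strict majority in each. Hence $m = \frac12$ gives $B$ exactly $t/2$ seats. By the two bounds just proved, this map and this reply, with best responses to all other maps, form an equilibrium.

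Conversely, suppose $t$ is odd. By the same two bounds, $B$ expects exactly $t/2$ seats after any map drawn in equilibrium. This is not an integer, so some district goes to a coin flip. If $m = \frac12$, that district is exactly tied, so $n$ is even and $b \ge n/2$. This is (ii).
\end{proof}

\subsection{Characterizing equilibrium maps}\label{SectionEquilibria}

By $(*)$ and Theorem \ref{ThmFair}, a map is drawn in some equilibrium if and only if $B$ holds at most $t$ places on every panel. After such a map, $B$'s best responses are the thresholds that select a panel on which it holds exactly $t$.

When $2Dv_B$ is an integer, $B$ holds $2b = tn$ places in all, so the condition says that it holds exactly $t$ on every panel. This is the rotational symmetry criterion of \cite[Section 3.2]{TF}. In terms of panels, it is the familiar rule that the cutter should make all pieces equally valuable.

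\section{Extensions}\label{SectionExtensions}

\textbf{Divisible voters.} The analysis in \cite{TF} treats district shares as real numbers, and no integral is needed under that reading either. Suppose $A$ may give $B$ any shares $x_1 \ge \dots \ge x_D$ in $[0,1]$ that sum to $Dv_B$, and let $t = \lceil 2Dv_B \rceil$. The stacked map works as before. For $B$'s guarantee, which is trivial if $t = 0$, one can pair districts in place of voters.

Let $t \ge 1$, and put $x_0 = 1$ and $x_i = 0$ for $i > D$. There are indices $0 \le i \le j$ with $i + j = t$ and $x_i + x_j > 1$. Otherwise the pair $(0,t)$ would force $x_t = 0$, and then
\[
2Dv_B = \sum_{i=1}^{t-1} (x_i + x_{t-i}) \le t - 1,
\]
contrary to the definition of $t$. Given such a pair, let $m = \max\{\frac12, 1 - x_j\}$. Then $m < x_i \le 1$, so this threshold is allowed and $B$ wins the first $i$ districts outright. Also $j \le D$ because $x_j > 0$, and $A$ wins none of the first $j$ districts outright because $1 - x_j \le m$. So $B$ expects at least $i + \frac{j-i}{2} = \frac t2$ seats.

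Theorem \ref{ThmFair} therefore holds in this model. So does Theorem \ref{ThmMajority}, by the same proof, with the words ``$n$ is even'' removed. In particular, the only instances without a majority-rule equilibrium are now those with $0 < v_B < \frac{1}{2D}$.

\medskip
\textbf{Limits on stacking.} Return to indivisible voters, and suppose every district must contain at least $\ell$ supporters of each party, for an integer $0 \le \ell < n/2$. Assume each party has at least $D\ell$ supporters. Following a suggestion in \cite[Section 4]{TF}, restrict $B$ to $m \in [\frac12, 1 - \frac{\ell}{n})$, so that the available quotas are the integers $k$ with $n/2 < k \le n - \ell$.

Delete $\ell$ supporters of each party from every district and lower each quota by $\ell$. No outcome changes, and what remains is the unrestricted game with districts of size $n - 2\ell$. By Theorem \ref{ThmFair}, $B$'s expected number of seats in every equilibrium is
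\[
\frac12 \left\lceil \frac{2(b - D\ell)}{n - 2\ell} \right\rceil.
\]

\end{document}
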